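\documentclass[12pt,runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Tight Randomized Bounds for Online Packet Scheduling With Strong Time Discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study randomized online scheduling of weighted packets with arbitrary deadlines, when utility is discounted by a known factor $\lambda$ per round. Gafni and Yaish found the optimal deterministic competitive ratio in the semi-myopic regime $\lambda\lesssim0.77$. For randomized algorithms against an adaptive adversary they left a gap, between $(1-e^{-\lambda})/\lambda$ and $1-\lambda/4$, at every positive $\lambda$.

We close this gap throughout the semi-myopic regime: for $\lambda\le0.772$, the optimal ratio against an adaptive online adversary is exactly $1-\lambda/4$. Against an oblivious adversary, we prove that the optimal ratio is exactly $4/(4+\lambda)$ for $\lambda\le2/3$. Both ratios are attained by memoryless algorithms. For $\lambda\le2/5$, the adaptive result also holds when each packet has its own decay curve, known on arrival, which retains at most a $\lambda$ fraction of its value per round.
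\end{abstract}

\section{Introduction}
In online packet scheduling, packets with weights and deadlines arrive over time, and one packet can be sent per round. The optimal deterministic ratio is the inverse of the golden ratio \cite{hajek,vcjs}. The optimal randomized ratio is the main open question about the problem \cite{vcjs}. It is known when every packet lives for at most two rounds \cite{bcj,chin,chinfung}, but not for general deadlines.

Gafni and Yaish \cite{gy} introduced a version in which a gain in round $t$ is multiplied by $\lambda^t$. They solved its deterministic case for $\lambda\lesssim0.770018$, a range they call \emph{semi-myopic}. Their randomized bounds meet only at $\lambda=0$. For small $\lambda$, their guarantee allows a loss of about $\lambda/2$ of the optimum, while their impossibility result forces a loss of $\lambda/4$. This leaves the following question.
\begin{quote}
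\emph{Exactly how much does randomization help a scheduler who discounts the future and faces arbitrary deadlines?}
\end{quote}

\subsection{Our Contributions}
We answer the question on a large interval of discount factors, for both standard adversaries. To our knowledge, these are the first tight randomized bounds for arbitrary deadlines and weights at any positive discount factor. As in \cite{gy}, ratios are at most $1$, so upper bounds are impossibility results. Table~\ref{tab} compares the guarantees.

\begin{table}
\centering
\caption{Competitive ratios for arbitrary deadlines. The last two columns are determined in this paper.}\label{tab}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{ccccc}
\toprule
 & Deterministic & Randomized & Adaptive & Oblivious\\
$\lambda$ & optimum \cite{gy} & guarantee \cite{gy} & optimum & optimum\\
\midrule
$1/4$ & $0.883$ & $0.885$ & $0.938$ & $0.941$\\
$1/2$ & $0.781$ & $0.787$ & $0.875$ & $0.889$\\
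$2/3$ & $0.721$ & $0.730$ & $0.833$ & $0.857$\\
$0.77$ & $0.687$ & $0.697$ & $0.808$ & open\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Model, Technique, and Results}
We work in the model of \cite{gy} and prove the following.
\begin{itemize}
\item \emph{Adaptive adversaries.} For $\lambda\le0.772$, the optimal ratio is $1-\lambda/4$ (Theorem~\ref{thm:ad}). The upper bound is due to \cite{gy}, and the matching algorithm is new.
\item \emph{Oblivious adversaries.} For every $\lambda\in(0,1)$, no algorithm exceeds $4/(4+\lambda)$ (Theorem~\ref{thm:obup}). For $\lambda\le2/3$, this ratio is attained (Theorem~\ref{thm:ob}).
\item \emph{Packet-specific discounts.} For $\lambda\le2/5$, the optimal adaptive ratio remains $1-\lambda/4$ when each packet has its own known decay curve, with per-round factors at most $\lambda$ (Theorem~\ref{thm:gen}). Models of this kind were proposed as a direction in \cite{gy}.
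\end{itemize}

The analysis compensates the adversary whenever the algorithm takes a packet that the adversary wanted to keep. Instead of paying for this packet at once, we give the adversary a chain of substitutes, chosen online. Each substitute postpones the payment, and so discounts it. The resulting costs define a symmetric game in each round. At a symmetric equilibrium of this game, the algorithm's loss is a quadratic form, which we bound independently of the number of packets.

Against an oblivious adversary, some rounds end in debt. We repay it in the next round by considering both outcomes of the algorithm's random choice together.

\subsubsection*{A General Lesson}
In the undiscounted analysis of Je\.z \cite{jez}, the guarantee worsens as the algorithm randomizes over more packets. With discounting there is an opposing effect: these packets can substitute for one another and delay the loss. In our ranges the second effect wins, and two-packet dilemmas are the worst case.

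\subsection{Related Work}
Without discounting, RMix guarantees $1-1/e$ against oblivious \cite{chin} and adaptive \cite{bcj} adversaries. The corresponding upper bounds are $4/5$, due to Chin and Fung \cite{chinfung}, and $3/4$, due to Bienkowski, Chrobak, and Je\.z \cite{bcj}. Both are tight when packets live for at most two rounds \cite{bcj,chin}. See \cite{gap} for a recent summary of the oblivious bounds.

Gafni and Yaish \cite{gy} adapt RMix to discounting, which gives the ratio $(1-e^{-\lambda})/\lambda$. They also extend the upper bound of \cite{bcj} to $1-\lambda/4$. Our oblivious upper bound is the analogous extension of \cite{chinfung}. Our main contribution is the matching algorithms and their analysis.

We use several earlier ideas. Modifying the adversary so that it holds the algorithm's packets is due to Li, Sethuraman, and Stein \cite{lss}. Je\.z's Mix-R \cite{jez} randomizes over the undominated packets while keeping the adversary's amortized gain at most the largest pending weight. We keep that framework and change the costs. Our two-packet rule for the oblivious case is a discounted form of the rule of Chin et al.\ \cite{chin}, whose analysis also amortizes across consecutive rounds.

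\section{Model}
The discount factor $\lambda\in(0,1)$ is known. The game has rounds $0,\dots,T$, where $T$ is finite and unknown to the algorithm. Finitely many packets arrive in each round. A packet $(d,w)$ has a positive fee $w$ and a time to live (TTL) $d\in\{1,2,\dots\}\cup\{\infty\}$. The TTL drops by one after each round, and the packet expires when it reaches zero. A packet with TTL $1$ is \emph{urgent}.

In each round, after the arrivals, the algorithm allocates at most one \emph{pending} packet, that is, one which it has not allocated and which has not expired. Allocating fee $w$ in round $t$ gives utility $\lambda^tw$. An algorithm is \emph{memoryless} if its distribution in each round depends only on the pending packets.

\begin{definition}[Adversaries \cite{bbktw}]
An \emph{oblivious} adversary fixes the input in advance. The competitive ratio is the infimum of $\E[ALG]/OPT$, where $OPT$ is the offline optimum.

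An \emph{adaptive} (online) adversary chooses arrivals after seeing the algorithm's past choices, and builds a schedule of its own, with utility $ADV$. It commits to its packet in each round before seeing the algorithm's choice in that round. The competitive ratio is the infimum of $\E[ALG]/\E[ADV]$.
\end{definition}
An adaptive adversary may randomize. When analyzing an algorithm, we condition on the adversary's coins. We write $x^+=\max\{x,0\}$.

\section{The Adaptive Case}
We start with the bound to be matched. A short proof is included in the appendix.

\begin{theorem}[Adaptive Upper Bound \cite{gy}]\label{thm:adup}
For $\lambda\in(0,1)$, no algorithm has ratio above $1-\lambda/4$ against an adaptive adversary.
\end{theorem}

\subsection{The Staircase Allocation Algorithm}
The \emph{staircase} of a nonempty pending set is the following list of packets. Packet $1$ has the highest fee. Packet $i+1$ has the highest fee among those whose TTL is smaller than that of packet $i$. Ties favor smaller TTL, and the list ends when no candidate remains. Write its fees and TTLs as
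\[
y_1>\dots>y_K,\qquad d_1>\dots>d_K.
\]
We call the round a \emph{duel} if $K=2$ and $d_2=1$.

For $r<i$, we assign a cost to the event that the algorithm takes packet $r$ while the adversary takes packet $i$:
\[
c_{ri}=\lambda^{\max\{r,d_i\}}y_r,\qquad\text{unless $r=1$ and $d_i=1$.}
\]
In the excepted case $i=K$, and $c_{1K}$ is the smallest applicable quantity among:
\begin{itemize}
\item[(a)] $\lambda y_1$;
\item[(b)] $\lambda(y_1-y_2)+\lambda^2y_2$, if $K\ge3$;
\item[(c)] $\max\{\lambda^2y_1,\ \lambda(y_1-y_{K-1})\}$, if $K\ge3$ and $d_{K-1}=2$;
\item[(d)] $\max\{\lambda^2y_1,\ \lambda(y_1-y_2)+\lambda^2(y_2-y_3)+\lambda^3y_3\}$, if $K\ge4$ and $d_3\ge3$.
\end{itemize}

\begin{definition}[$STAIR$]
In each round, $STAIR$ allocates staircase packet $r$ with probability $q_r$. The distribution $q$ maximizes $\sum_rq_ry_r$ subject to
\begin{equation}\label{eq:lp}
y_i+\sum_{r<i}q_rc_{ri}\le y_1\qquad(1\le i\le K).
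\end{equation}
\end{definition}

This is a linear program with $K$ variables. The next lemma, proved in the appendix, bounds its value.

\begin{lemma}\label{lem:value}
The program is feasible. Write its value as $(1-L)y_1$. Then:
\begin{itemize}
\item[(i)] $L\le\lambda/4$ if $\lambda\le0.772$;
\item[(ii)] $L\le\lambda/(4+\lambda)$ if $\lambda\le2/3$ and the round is not a duel;
\item[(iii)] $L\le(y_2/y_1-1+\lambda)^+$, where $y_2=0$ if $K=1$.
\end{itemize}
\end{lemma}

\subsection{Online Substitution}\label{sec:sub}
A \emph{rival for round $t$} is a schedule for rounds $t,\dots,T$ that uses only packets pending for the algorithm in round $t$ or arriving later. Like an adaptive adversary, it makes each choice before seeing the algorithm's choice in the same round. Write $U(S)$ for the utility of a rival $S$.

The adversary's schedule is a rival $S_0$. From $S_t$ we construct a rival $S_{t+1}$ and a \emph{charge} $C_t$ such that, in every outcome,
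\begin{equation}\label{eq:step}
U(S_t)\le\lambda^tC_t+U(S_{t+1}).
\end{equation}
The new rival simulates the old one and changes some of its choices. The input is still generated by the original adversary. Since $U(S_{T+1})=0$, summing gives
\begin{equation}\label{eq:sum}
U(S_0)\le\sum_t\lambda^tC_t.
\end{equation}
If no packet is pending, $S_t$ idles and we set $C_t=0$.

We first \emph{normalize} $S_t$. Suppose that it takes a packet $j$ in round $t$. Let $i$ be the first staircase packet whose TTL is at most that of $j$. Then $y_i$ is at least the fee of $j$. We let the rival take $i$ now, and use $j$ wherever it would later have used $i$. This is feasible and does not decrease its utility. So we may assume that $S_t$ idles or takes a staircase packet, fixed before the algorithm draws.

\begin{lemma}\label{lem:charge}
Suppose that the algorithm draws a staircase packet $r$ from a distribution $q$. We can achieve \eqref{eq:step} with:
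\begin{itemize}
\item[(i)] $C_t=\lambda y_r$, if $S_t$ idles in round $t$;
\item[(ii)] $C_t=y_1$, if $S_t$ takes packet $1$;
\item[(iii)] expected charge at most $y_1$ over the draw, whatever $S_t$ does, if $q$ satisfies \eqref{eq:lp}.
\end{itemize}
\end{lemma}

\begin{proof}
We must stop the rival from using packet $r$ after round $t$. The charge is the rival's fee in round $t$, plus a bound on the resulting loss divided by $\lambda^t$. None of the rules below looks ahead.

If the rival idles in round $t$, it simply skips $r$ later. This loses at most $\lambda y_r$ and proves (i).

Now suppose that it takes packet $i$. If $r=i$, nothing is needed. If $r>i$, it uses $i$ in place of $r$, with no loss. This proves (ii). For $r<i$ we have three rules.

\emph{Rule 1.} Use $i$ in place of $r$ if $i$ has not expired, and otherwise idle. The loss is at most $\max\{\lambda(y_r-y_i),\lambda^{d_i}y_r\}$.

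\emph{Rule 2.} Maintain a missing packet $m$, initially $r$. When the old rival uses $m$, use instead the packet of largest index $m'<m$ that the old rival has not used. This packet has a later deadline than $m$, and it becomes the missing one. If there is no such packet, idle.

Every replacement gains utility, so there is no loss unless we idle. Suppose that we idle in round $t+\tau$. The old rival has then used all of $1,\dots,r$ after round $t$, so $\tau\ge r$. Idling loses $\lambda^\tau y_m$. The replacements came earlier and gained at least $\lambda^\tau(y_m-y_r)$ in total. Hence the loss is at most $\lambda^ry_r$.

\emph{Rule 3, for $r=1$ and $d_i=1$.} Skipping packet $1$ gives (a). For the other bounds, skip packet $1$ if it is used in round $t+2$ or later, losing at most $\lambda^2y_1$. If it is used in round $t+1$, proceed as follows.
\begin{itemize}
\item For (b), replace it by packet $2$, and skip packet $2$ later.
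\item For (c), replace it by packet $K-1$, which expires in that round.
\item For (d), replace it by packet $2$. If packet $2$ is used in round $t+2$, replace it by packet $3$, and skip packet $3$ later. If packet $2$ is used after round $t+2$, skip it.
\end{itemize}
In each case the loss is at most the stated quantity.

It remains to prove (iii). If $d_i=1$, Rules 2 and 3 bound the loss by $c_{ri}$, and \eqref{eq:lp} applies. So let $d_i\ge2$.

If $\lambda(y_1-y_i)>\lambda^{d_i}y_1$, Rule 1 loses at most $\lambda(y_1-y_i)$ for every $r$, so the charge is at most $y_1$. Otherwise $y_i\ge(1-\lambda^{d_i-1})y_r$ for every $r$, and Rule 1 loses at most $\lambda^{d_i}y_r$. The better of Rules 1 and 2 then loses at most $c_{ri}$, and \eqref{eq:lp} applies again.\qed
\end{proof}

\begin{theorem}[Optimal Adaptive Ratio]\label{thm:ad}
For $0<\lambda\le0.772$, $STAIR$ has competitive ratio $1-\lambda/4$ against an adaptive adversary, and this is optimal.
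\end{theorem}

\begin{proof}
Let $h_t$ be the highest pending fee in round $t$, or $0$ if nothing is pending. By \eqref{eq:sum} and Lemma~\ref{lem:charge}(iii), $\E[ADV]\le\E\sum_t\lambda^th_t$. By Lemma~\ref{lem:value}(i), $\E[ALG]\ge(1-\lambda/4)\,\E\sum_t\lambda^th_t$. Theorem~\ref{thm:adup} gives optimality.\qed
\end{proof}

\section{The Oblivious Case}

\begin{theorem}[Oblivious Upper Bound]\label{thm:obup}
For $\lambda\in(0,1)$, no algorithm has ratio above $4/(4+\lambda)$ against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $b=2/(2-\lambda)$ and $\rho=\lambda b/2=b-1<1$. Fix $n$ and $T=n+1$. Draw $J\in\{0,\dots,n\}$ with $\Pr[J\ge t]=2^{-t}$ for $t\le n$. In each round $t\le J$, release a light packet $(1,b^t)$ and a heavy packet $(2,b^{t+1})$.

Credit each round $t\le J$ with its own utility, and also with that of round $t+1$ if $J=t$. Measure this credit in units of $(\lambda b)^t$.

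Fix a deterministic algorithm and condition on $J\ge t$, where $t<n$. If the algorithm takes the new heavy packet, its credit is $b$. Otherwise its expected credit is at most $1+\lambda b/2=b$. The credit of round $n$ is at most $1+\lambda b\le3$. Thus
\[
\E[ALG]\le b\sum_{t<n}\rho^t+3\rho^n.
\]
An offline schedule can take the heavy packet in each round $t<J$, and then both packets released in round $J$. Given $J\ge t$, its expected credit in round $t<n$ is $(b+1+\lambda b)/2=b(1+\lambda/4)$. Therefore $\E[OPT]\ge b(1+\lambda/4)\sum_{t<n}\rho^t$. Average over the coins of a randomized algorithm and let $n\to\infty$.\qed
\end{proof}

\subsection{The $STAIR^+$ Allocation Algorithm}
In the rest of this section, let $R=1+\lambda/4$. By Lemma~\ref{lem:value}(ii), only duels need a new rule when $\lambda\le2/3$.

\begin{definition}[$STAIR^+$]
In a duel, set
\[
\xi=\min\Big\{1,\frac{y_1-y_2}{\lambda y_1}\Big\},\qquad \sigma=\frac{1-\xi}{R}.
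\]
Allocate the urgent packet $2$ with probability $\sigma$, and packet $1$ otherwise. In all other rounds, act as $STAIR$.
\end{definition}

\begin{theorem}[Optimal Oblivious Ratio]\label{thm:ob}
For $0<\lambda\le2/3$, $STAIR^+$ has competitive ratio $4/(4+\lambda)$ against an oblivious adversary, and this is optimal.
\end{theorem}

\begin{proof}
Write the algorithm's expected fee in a round as $(1-L)y_1$. In a duel, $RL=\lambda\xi(1-\xi)$. Together with Lemma~\ref{lem:value}, this shows that every round with pending packets satisfies
\begin{equation}\label{eq:two}
R(1-L)\ge1,\qquad L\le(y_2/y_1-1+\lambda)^+.
\end{equation}

Fix the input and let $S_0$ be an optimal schedule. We construct rivals and charges as in Section~\ref{sec:sub}. Because the input is fixed, the entire schedule $S_t$ is determined by the algorithm's choices before round $t$. Conditioned on these choices, define the \emph{surplus}
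\[
s_t=R\cdot\E[\text{fee allocated in round $t$}]-\E[C_t].
\]
By \eqref{eq:sum}, it suffices to prove that $\E\sum_t\lambda^ts_t\ge0$.

\paragraph{Step 1: Rounds That End in Debt.}
By Lemma~\ref{lem:charge} and \eqref{eq:two}, $s_t\ge0$ unless the round is a duel in which the normalized rival takes packet $2$. Consider such a round and scale so that $y_1=1$. If the algorithm takes packet $2$, we leave the rival's future unchanged. If it takes packet $1$, the rival skips that packet.

We have $R(1-L)=1+\lambda(\xi-\frac12)^2$ and $y_2\le1-\lambda\xi$. Suppose first that the rival does not use packet $1$ in round $t+1$. Skipping it then loses at most $\lambda^2$. Since $\lambda\le2/3$ and $R\le7/6$,
\[
s_t\ge\lambda\big(\xi^2+\tfrac14-\lambda(1-\sigma)\big)
\ge\lambda\big(\xi^2+\tfrac14-\tfrac{2+12\xi}{21}\big)>0.
\]
If the rival does use packet $1$ in round $t+1$, call round $t$ \emph{risky}. Using $1-\xi=R\sigma$, we get
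\[
s_t\ge\lambda\big(\xi^2+\tfrac14-(1-\sigma)\big)
=-\lambda\big(\sigma(R-1)-(\xi-\tfrac12)^2\big).
\]
Define the debt $D_t=\lambda y_1\big(\sigma(R-1)-(\xi-\frac12)^2\big)^+$ in risky rounds, and $D_t=0$ otherwise. Then $\tilde s_t=s_t+D_t$ is always nonnegative.

\paragraph{Step 2: Repayment.}
Condition on a history that leads to a risky round $t$. We show that
\begin{equation}\label{eq:repay}
\lambda\,\E[\tilde s_{t+1}]\ge D_t.
\end{equation}
Let $h$ denote packet $1$ of round $t$, again with fee $1$. Packet $2$ is urgent, so it is gone in round $t+1$ under either choice. The two possible pending sets in round $t+1$ are therefore $Y$ and $Y\cup\{h\}$, for the same set $Y$. Let $z$ be the highest fee in $Y$, or $0$ if $Y$ is empty, and put
\[
m=\min\{R-1,\ 3z/7\}.
\]

With probability $1-\sigma$, the algorithm takes $h$, and $S_{t+1}$ idles in round $t+1$. Lemma~\ref{lem:charge}(i) and \eqref{eq:two} give
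\[
\tilde s_{t+1}\ge(R-\lambda)z/R\ge3z/7\ge m.
\]

With probability $\sigma$, the algorithm keeps $h$, and $S_{t+1}$ takes it in round $t+1$. We claim that $\tilde s_{t+1}\ge R-1-m$. If $z\ge7/18$, then $3z/7\ge1/6\ge R-1$, and the claim is just $\tilde s_{t+1}\ge0$. Otherwise $h$ heads the new staircase, and Lemma~\ref{lem:charge}(ii) gives $s_{t+1}=R-1-RL$, where $L$ refers to round $t+1$. By \eqref{eq:two}, both $RL\le R-1$ and $RL\le\frac76(z-\frac13)^+\le z/6$ hold. So $RL\le m$, as claimed.

Averaging the two outcomes yields
\[
\E[\tilde s_{t+1}]\ge\sigma(R-1)-(2\sigma-1)m.
\]
Put $x=\frac12-\xi$, so that $2\sigma-1=(2x-(R-1))/R$. If this is positive, then
\[
(2\sigma-1)m\le(2x-(R-1))(R-1)\le x^2.
\]
Otherwise $(2\sigma-1)m\le x^2$ holds trivially. As $\tilde s_{t+1}\ge0$, this proves \eqref{eq:repay}.

Finally, the last round is never risky. Hence
\[
\E\sum_{t=0}^T\lambda^ts_t
=\E[\tilde s_0]+\sum_{t<T}\lambda^t\,\E[\lambda\tilde s_{t+1}-D_t]\ge0.
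\]
Thus $R\cdot\E[ALG]\ge OPT$. Theorem~\ref{thm:obup} gives optimality.\qed
\end{proof}

\section{The Packet-Specific Case}
We now let each packet $p$ announce on arrival its utility $v_p(t)\ge0$ for every round $t$ from then on. We require only that $v_p(t+1)\le\lambda v_p(t)$. A deadline is a drop to zero, so this includes the previous model. Decay rates may differ between packets and vary over time.

\begin{theorem}\label{thm:gen}
For $0<\lambda\le2/5$, the optimal ratio against an adaptive adversary in this model is $1-\lambda/4$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:adup}. For the algorithm, number the current round $0$. For pending packets $p$ and $j$, put $u_p=v_p(1)$ and
\[
e(p,j)=\max_{\tau\ge2}\,(v_p(\tau)-v_j(\tau))^+.
\]
Set $c(p,p)=0$, and for $p\ne j$ set
\[
c(p,j)=\max\Big\{e(p,j),\ \min_{k\ne p}\big(u_p-u_k+e(k,j)\big)\Big\},
\]
where $k$ ranges over pending packets.

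Suppose that the algorithm takes $p$ and the rival takes $j\ne p$. If the rival uses $p$ after round $1$, replace it by $j$. If it uses $p$ in round $1$, replace it by the minimizing $k$, and if $k\neq j$, later replace $k$ by $j$. The loss is at most $c(p,j)$. Under a distribution $q$, the expected charge is therefore at most
\[
Z(q)=\max_j\Big(v_j(0)+\sum_pq_pc(p,j)\Big).
\]
This also holds if the rival idles, since skipping $p$ loses at most $v_p(0)\le Z(q)$. As in Theorem~\ref{thm:ad}, it suffices to find $q$ with $\sum_pq_pv_p(0)\ge(1-\lambda/4)Z(q)$.

Take a symmetric equilibrium $q$ of the symmetric two-player game in which $j$ earns $v_j(0)+c(p,j)$ against $p$. One exists by \cite{nash}. Every $j$ in its support attains $Z(q)$, so
\[
Z(q)-\sum_pq_pv_p(0)=Q,\qquad\text{where } Q=\sum_{p,j}q_pq_jc(p,j).
\]
With one pending packet, $Q=0$. Otherwise order the packets so that $u_1\ge u_2\ge\cdots$, and fix $p<j$. The choice $k=p$ shows that $c(j,p)=e(j,p)\le v_j(2)\le\lambda u_j$. We add this to each of the two terms defining $c(p,j)$.

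First, $e(p,j)+e(j,p)\le\lambda u_p$. This is clear if either summand is zero. Otherwise, since values decrease, the sum is at most the larger of the two packets' values at the earlier of the two maximizing times.

Second, let $M$ be the minimum in the definition of $c(p,j)$, plus $e(j,p)$. The choice $k=j$ gives
\begin{equation}\label{eq:M}
M\le u_p-(1-\lambda)u_j.
\end{equation}
Now take any $k\ne p$. If $e(k,j)=v_k(2)-v_j(2)$, then $M\le u_p-(1-\lambda)u_k$. Otherwise $e(k,j)\le\lambda^2u_k$, so $M\le u_p-(1-\lambda^2)u_k+\lambda u_j$. Averaging this with \eqref{eq:M}, with weights $1-\lambda$ and $\lambda$, cancels $u_j$. Since $(1-\lambda)(1-\lambda^2)\ge\frac12$ for $\lambda\le\frac25$, in both cases $M\le u_p-u_k/2$.

Use $k=2$ when $p=1$, and $k=1$ otherwise. Then $c(p,j)+c(j,p)$ is at most $(u_1-u_2)+u_2/2$ for $p=1$, and at most $u_2/2$ for $p>1$. Consequently
\[
Q\le q_1(1-q_1)(u_1-u_2)+\frac{u_2}{2}\sum_{p<j}q_pq_j
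\le\frac{u_1}{4}\le\frac\lambda4Z(q),
\]
as required.\qed
\end{proof}

\section{Discussion}
\subsubsection*{Deadlines and Memory}
Both upper bounds use only TTLs $1$ and $2$, and both hold for algorithms with memory. Within the ranges of Theorems~\ref{thm:ad} and~\ref{thm:ob}, long deadlines therefore do not help the adversary, and memory does not help the algorithm.

\subsubsection*{The Cost of Adaptivity}
For $0<\lambda\le2/3$, the two optimal ratios differ by exactly $\lambda^2/(16+4\lambda)$. So the two adversary models are strictly separated for general deadlines in this range.

\subsubsection*{Larger Discount Factors}
The thresholds $0.772$, $2/3$ and $2/5$ come from our estimates, and we do not claim that the formulas fail beyond them. We leave open the optimal randomized ratios above these thresholds, including the undiscounted case.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:value}}
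Scale so that $y_1=1$, and put $c_{ri}=0$ for $r\ge i$. Consider the symmetric two-player game on the staircase in which $i$ earns $y_i+c_{ri}$ against $r$. Every finite symmetric game has a symmetric mixed equilibrium \cite{nash}. Let $q$ be one.

The first packet in the support of $q$ earns exactly its fee, while packet $1$ earns $1$. Since fees strictly decrease, packet $1$ is in the support and the equilibrium payoff is $1$. Thus $q$ satisfies \eqref{eq:lp}, with equality on its support. It suffices to prove the three bounds for $L=1-\sum_iq_iy_i$ with this $q$.

From now on, relabel the support as $1,\dots,N$ in staircase order, and write $c_{ri}=\mu_{ri}y_r$. Then
\begin{equation}\label{eq:tight}
1-y_i=\sum_{r<i}q_r\mu_{ri}y_r,\qquad
L=\sum_{r<i}q_rq_i\mu_{ri}y_r.
\end{equation}
Relabeling can only decrease indices. So for $r<i$,
\begin{equation}\label{eq:exp}
\mu_{ri}\le\lambda^{\max\{r,d_i\}},\qquad d_i\ge N+1-i,\qquad 1-y_i\le\lambda^{d_i}.
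\end{equation}
Expressions (b) and (d) are nonincreasing in $y_2$ and $y_3$. They therefore remain upper bounds when we use the second and third packets of the support in place of those of the staircase.

If $N=1$, then $L=0$. Let $N\ge2$. We have $1-y_2\le\lambda q_1$, and $1-y_i\le\lambda$ for all $i$. Hence $L\le\lambda(1-q_1)\le y_2-1+\lambda$, which implies (iii).

In a duel, $L\le\lambda q_1q_2\le\lambda/4$. It remains to treat rounds that are not duels.

\subsubsection*{Step 1: Bounding the Coefficients}
By \eqref{eq:exp}, all $\mu_{ri}$ are at most $\lambda^2$, except possibly $\mu_{1N}$ when packet $N$ is urgent. Suppose that it is urgent.

If $N\ge3$ and $d_{N-1}=2$, then (c) and $1-y_{N-1}\le\lambda^2$ give $\mu_{1N}\le\lambda^2$.

If $N\ge4$ and $d_{N-1}\ge3$, then $d_2\ge4$ and $d_3\ge3$. Since $2\lambda^3\le1$, we get
\[
1-y_2\le\lambda^4\le\lambda(1-\lambda^3)\le\lambda y_3.
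\]
The second expression in (d) equals $\lambda^2+\lambda(1-\lambda)(1-y_2-\lambda y_3)$, so again $\mu_{1N}\le\lambda^2$.

Two cases remain, and we bound $L$ directly in each.

\emph{Case $N=2$.} The round is not a duel, so (b) applies. With \eqref{eq:tight}, it gives
\[
\mu_{12}\le\lambda^2+\lambda(1-\lambda)(1-y_2)\le\lambda^2+q_1\mu_{12}/4.
\]
Therefore
\[
L\le\lambda^2\,\frac{q_1(1-q_1)}{1-q_1/4}\le\frac5{16}\lambda^2.
\]
The last step holds because $16x^2-\frac{69}4x+5$ has negative discriminant.

\emph{Case $N=3$ and $d_2\ge3$.} Put $P=q_1+q_2$ and $\delta=1-y_2\le\lambda^3q_1$. We have $c_{13}\le\lambda^2+\lambda(1-\lambda)\delta$ and $c_{23}\le\lambda^2(1-\delta)$. Thus
\[
L\le\lambda^2P(1-P)+\delta\big[q_2(1-\lambda^2q_3)+\lambda(1-\lambda)q_1q_3\big].
\]
The bracket is nonnegative and affine in $q_3$. Evaluating it at $q_3=0$ and $q_3=1$ bounds it by $\max\{q_2,(1-\lambda)((1+\lambda)P-q_1)\}$. So the last term is at most
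\[
\frac{\lambda^2P^2}{4}\max\{\lambda,\ \lambda(1-\lambda)(1+\lambda)^2\}\le\frac{\lambda^2P^2}{5},
\]
because $\lambda(1-\lambda)\le\frac14$ and $1.772^2<3.2$. Hence $L\le\lambda^2(P-\frac45P^2)\le\frac5{16}\lambda^2$.

We may now assume that all $\mu_{ri}\le\lambda^2$. If $N=2$, this gives $L\le\lambda^2/4$, so let $N\ge3$.

\subsubsection*{Step 2: Splitting the Support}
Let $k=\lceil N/2\rceil$. Split the support into $H=\{1,\dots,k\}$ and $G=\{k+1,\dots,N\}$, with masses $P$ and $B=1-P$. Suppose that $w,w'\in[0,1]$ satisfy
\begin{equation}\label{eq:halves}
\sum_{r<i\text{ in }H}q_rq_i\mu_{ri}\le wP^2,\qquad
\sum_{r<i\text{ in }G}q_rq_i\mu_{ri}\le w'B^2.
\end{equation}
We claim that
\begin{equation}\label{eq:split}
L\le wP^2+w'B^2+\lambda^2PB(1-wP)(1-w'B).
\end{equation}

By \eqref{eq:tight}, $a=\sum_{i\in H}q_iy_i$ is at least $P-wP^2$. For $r\in G$, define
\[
\psi_r=1-\sum_{i>r}\mu_{ri}q_i\psi_i
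\]
by backward induction. Then $\psi_r\in[0,1]$, so $g=\sum_{i\in G}q_i\psi_i$ is at least $B-w'B^2$. Exchanging sums gives
\[
\sum_{r\in G}q_ry_r
=\sum_{i\in G}q_i\psi_i\Big(y_i+\sum_{r\in G,\,r<i}q_r\mu_{ri}y_r\Big).
\]
By \eqref{eq:tight}, the parenthesis equals $1-\sum_{r\in H}q_r\mu_{ri}y_r\ge1-\lambda^2a$. Hence $1-L\ge a+g-\lambda^2ag$. The right side increases in both $a$ and $g$ on $[0,1]$. Substituting their lower bounds proves \eqref{eq:split}.

For $N=3$ we can take $w=\lambda^2/4$ and $w'=0$, which gives
\[
\frac L{\lambda^2}\le\frac{P^2}4+PB-\frac{\lambda^2P^2B}4
=\frac13-\frac{\lambda^2}{27}-\frac{(3B-1)^2(9-4\lambda^2+3\lambda^2B)}{108}
\le\frac13-\frac{\lambda^2}{27}.
\]

\subsubsection*{Step 3: Supports of Size at Least Four}
Define $\nu_1=0$ and $\nu_{m+1}=1/(4(1-\lambda\nu_m))$. Then $\nu_2=\frac14$ and $\nu_3=1/(4-\lambda)\le0.311$. By induction, $\nu_m\le0.34$ for all $m$ when $\lambda\le0.772$.

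For nonnegative $x_1,\dots,x_m$ with sum $X$,
\begin{equation}\label{eq:chain}
\sum_{r<i}\lambda^{r-1}x_rx_i\le\nu_mX^2.
\end{equation}
Indeed, with $z=X-x_1$, induction bounds the left side by $z(X-z)+\lambda\nu_{m-1}z^2\le\nu_mX^2$.

Apply \eqref{eq:chain} to $H$ in reverse order, using $\mu_{ri}\le\lambda^{N+1-i}$, and to $G$ using $\mu_{ri}\le\lambda^r$. This gives \eqref{eq:halves} with coefficients $\lambda^{N+1-k}\nu_k$ and $\lambda^{k+1}\nu_{N-k}$.

The bounds on $\nu_m$ imply $\lambda^{m-2}\nu_m\le\frac14$ for $m\ge2$, and $\lambda^{m-3}\nu_m\le0.311$ for $m\ge3$. Also $\lambda^4/4\le0.193\lambda^3$. So we can take
\[
(w,w')=\begin{cases}
(0.25\lambda^3,\ 0.25\lambda^3)&\text{if $N\ge4$ is even},\\
(0.311\lambda^3,\ 0.193\lambda^3)&\text{if $N\ge5$ is odd}.
\end{cases}
\]

Write $s=(w+w')/2$, $\eta=(w-w')/2$, $P=(1+x)/2$ and $A=\lambda^2(1-s/2)^2$. Then
\[
wP^2+w'B^2=\frac s2(1+x^2)+\eta x,\qquad PB=\frac{1-x^2}4.
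\]
By the inequality of arithmetic and geometric means,
\[
(1-wP)(1-w'B)\le\Big(1-\frac{s+\eta x}2\Big)^2\le\Big(1-\frac s2\Big)^2+(-\eta x)^+.
\]
Substitute these into \eqref{eq:split}. Since $A>2s$ in our range,
\[
L\le\frac s2+\frac A4-\frac{A-2s}4x^2+\eta|x|
\le\frac s2+\frac A4+\frac{\eta^2}{A-2s}.
\]
The quantity $s/2+A/4$ increases with $s$. So the bound for odd $N$, where $s=0.252\lambda^3$ and $\eta=0.059\lambda^3$, also covers even $N$. It reads $L\le\lambda^2\Theta(\lambda)$, where
\[
\Theta(\lambda)=0.126\lambda+\frac{(1-0.126\lambda^3)^2}4
+\frac{0.059^2\lambda^2}{(1-0.126\lambda^3)^2-0.504\lambda}.
\]
This function increases on $[0,0.772]$. Its first two terms together have derivative at least $0.126-0.189\lambda^2>0$, and the denominator of the third is positive and decreasing.

\subsubsection*{Step 4: Conclusion}
Outside duels, $L/\lambda$ is bounded by one of the three functions below. Each increases on $[0,0.772]$. The values are rounded up.
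\begin{center}
\setlength{\tabcolsep}{12pt}
\begin{tabular}{cccc}
\toprule
 & $5\lambda/16$ & $\lambda/3-\lambda^3/27$ & $\lambda\Theta(\lambda)$\\
\midrule
$\lambda=2/3$ & $0.2084$ & $0.2113$ & $0.2123$\\
$\lambda=0.772$ & $0.2413$ & $0.2403$ & $0.2496$\\
\bottomrule
\end{tabular}
\end{center}
The second row is below $1/4$, which proves (i). The first row is below $3/14$, and $3/14\le1/(4+\lambda)$ for $\lambda\le2/3$. This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:adup}}
We use the packets of \cite{gy}, which are those in the proof of Theorem~\ref{thm:obup}. Recall that $\rho=b-1=\lambda b/2<1$. Fix $n$ and $T=n+1$, and put
\[
\Gamma=\frac4{4-\lambda}=\frac{2b}{b+1},\qquad \varepsilon_t=(\Gamma-1)\rho^{n+1-t}.
\]
In round $t\le n$, the adversary releases $(1,b^t)$ and $(2,b^{t+1})$. It takes the light packet with probability $\alpha_t=\Gamma/2-\varepsilon_{t+1}\in[0,1]$, and the heavy one otherwise. Once the algorithm takes a newly released heavy packet, arrivals stop, and the adversary collects its own heavy packet if it still has it. If this never happens, the adversary releases and takes $(1,b^{n+1})$ in round $n+1$.

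Suppose that arrivals have not stopped before round $t$. We claim that the expected value of $ADV-\Gamma\cdot ALG$ from round $t$ on is at least $-\varepsilon_t$, in units of $(\lambda b)^t$. This is clear for $t=n+1$.

For $t\le n$, the adversary's expected gain in round $t$ is $b-\alpha_t\rho=\Gamma+\rho\varepsilon_{t+1}$. If the algorithm takes the new heavy packet, the value is
\[
\Gamma+\rho\varepsilon_{t+1}+\alpha_t\lambda b-\Gamma b=-\rho\varepsilon_{t+1}=-\varepsilon_t.
\]
Otherwise, by induction, it is at least
\[
\Gamma+\rho\varepsilon_{t+1}-\Gamma-\lambda b\,\varepsilon_{t+1}=-\varepsilon_t.
\]
This proves the claim. Since $ADV\ge1$, we obtain $\Gamma\,\E[ALG]\le(1+\varepsilon_0)\E[ADV]$, and $\varepsilon_0\to0$ as $n\to\infty$.\qed

\end{document}
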